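# The Quadratic Cost of Range Adherence in Interactive Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private response is range-adherent if it is a value that the query could really take, given what is publicly known. When queries are posed one after another, the earlier responses are part of what is publicly known. Range adherence then asks that some valid database agree with every response released so far. Adherence is essentially free for a single query or for a batch. Interaction is also free when adherence is not required. In each case, $k$ queries of sensitivity one can be answered under $\epsilon$-differential privacy with error $O(k/\epsilon)$.

We determine the cost of the two requirements together. The optimal worst-case error is $\Theta((k^2/\epsilon)\log(k/\epsilon))$ for arbitrary constraints and $\Theta(k^2/\epsilon)$ for convex constraints. A database of $n$ records can therefore support only about $\sqrt{\epsilon n}$ queries, instead of $\epsilon n$. Both rates are attained by a truncated and normalized mechanism that measures distance between databases rather than between responses. For affine constraints on $N\ge k^2$ record types, a second mechanism attains the optimal error $\Theta(k\min\{k,\log N\}/\epsilon)$. We also give the optimal rates under approximate differential privacy for convex and affine constraints.

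## 1 Introduction

Differential privacy [1] protects the individuals in a database by randomizing the responses to queries. The noise can produce responses that are plainly impossible, such as a negative count. Croft, Sack and Shi [2] studied how to prevent this. They truncate a Laplace density to the valid range of a query, normalize it, and calibrate its scale to pay for the information leaked by the normalization. For any configuration of constraints, doubling the usual scale is enough.

Their setting is interactive, but the valid range of each query is treated in isolation. In a sequence of queries, the ranges interact. Once a town is reported to have 100 residents, of whom 30 are children, the only valid number of adults is 70. A response of 85 is as impossible as a negative one. The valid range of a query thus depends on all earlier responses, and those cannot be revised.

This raises a basic question. Can a data custodian keep answering in range without losing accuracy? Each noisy response eliminates some databases, usually including the true one, and every later response must come from the databases that remain. The custodian has to keep one of them close to the truth without knowing what will be asked next.

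We show that this costs a factor of about $k$ in the error for $k$ queries, whatever mechanism is used. We also show that truncation and normalization, applied to a suitable density, is optimal.

### 1.1 Contributions

We give upper and lower bounds that match up to absolute constants for three classes of constraints.

- **Arbitrary constraints.** For integer-valued queries of sensitivity one, the optimal error is $\Theta((k^2/\epsilon)\log(k/\epsilon))$ (Theorem 1). The lower bound uses queries fixed in advance and databases whose size has the same order as the error. Error $\Omega(k^2/\epsilon)$ is unavoidable even when the earlier responses are the only public knowledge.

- **Convex constraints.** For linear queries, the optimal error is $\Theta(k^2/\epsilon)$ (Theorem 2). Under $(\epsilon,\delta)$-privacy it is $\Theta\big((k/\epsilon)\sqrt{k\min\{k,\log(1/\delta)\}}\big)$ (Theorem 3). The latter lower bound uses only counting queries and the rule that disjoint counts add up.

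- **Affine constraints.** We also find the dependence on the number $N\ge k^2$ of record types. With $\Lambda=\min\{k,\ln 2N\}$, the optimal error is $\Theta\big((k/\epsilon)\sqrt{\Lambda\min\{\Lambda,\log(1/\delta)\}}\big)$ (Theorem 4).

## 2 Literature Review

For one query, a valid response can be obtained by snapping to the range, as in the truncated geometric mechanism [3], or by truncation and normalization [2, 4]. For a batch, consistency can be restored by post-processing [5, 6] or imposed by conditioning [7]. It can increase the variance of individual queries [8], but it changes the maximum error by only a constant factor. The batch methods see all queries before releasing any response. Bun et al. [9] keep synthetic data consistent over time, in a setting where the data grow and the query class is known beforehand.

In the interactive setting, the median mechanism [10] and private multiplicative weights [11] answer exponentially many counting queries. They revise their hypothesis about the database as they go, so their responses need not agree with any one database. Bun, Steinke and Ullman [12] showed that certain families of queries are harder online than offline. They note that the two models are essentially equivalent for arbitrary counting queries. Our results show that range adherence breaks this equivalence. We know of no earlier bounds for exactly consistent interactive responses.

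Several of our tools are known. Each step of our first mechanism is an exponential mechanism [13] with an inverse-sensitivity score [14]. Our lower bounds build on packing [15], its combination with binary search in [12], and fingerprinting [16]. These arguments show that individual responses are inaccurate. Our addition is to force the inaccuracies to accumulate, and to do so on small databases. Our affine mechanism is an online factorization mechanism, a subject studied by Nikolov, Tang and Ullman [17]; see also [18] for adaptive linear queries. Its pure privacy guarantee uses the sparse input smoothing of Zou [19], for which we prove the discrete variant that we need.

## 3 Preliminaries for Sequential Range Adherence

A *database* is a histogram $x\in\mathbb Z_{\ge0}^N$ of size $\|x\|_1$. Two databases are *adjacent* if their $\ell_1$ distance is one, and all distances below are $\ell_1$ distances. An *analyst* poses queries $f_1,\dots,f_k$ and receives each response $a_t$ before choosing $f_{t+1}$. The mechanism knows $k$. We may take the analyst to be deterministic.

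**Definition 1.** A mechanism is **$(\epsilon,\delta)$-private** if, for every analyst, all adjacent $x,x'$ and every set $E$ of transcripts,
$$\Pr\nolimits_x(E)\le e^\epsilon\Pr\nolimits_{x'}(E)+\delta .$$
It is **$\epsilon$-private** if this holds with $\delta=0$.

For databases at distance at most $j$, iterating the definition gives
$$\Pr\nolimits_x(E)\le e^{j\epsilon}\big(\Pr\nolimits_{x'}(E)+j\delta\big).\tag{1}$$

Public knowledge is a nonempty closed set $P\subseteq\mathbb R^N$ that contains the true database.

**Definition 2.** Let $C_0=P$ and $C_t=\{y\in C_{t-1}:f_t(y)=a_t\}$. The **valid range** of query $t$ is $I_t=f_t(C_{t-1})$. A mechanism is **range-adherent** if it always responds with $a_t\in I_t$.

**Definition 3.** The **error** of a mechanism is the supremum of $\mathbb E\max_t|a_t-f_t(x)|$ over all databases $x\in P$ and all analysts.

This is the usual worst-case notion [12]. In particular, the worst analyst may depend on $x$.

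Throughout, $k\ge2$, $0<\epsilon\le1$ and $0\le\delta\le(\epsilon/k)^2$, with $\ln(1/0)=\infty$. The letter $c$ denotes a positive absolute constant that may change between statements. Table 1 collects the notation.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $N$, $k$ | Number of record types, number of queries |
| $P$ | Public constraint set |
| $C_t$ | Points of $P$ that agree with the first $t$ responses |
| $I_t$ | Valid range of query $t$ |
| $D_t$ | Distance from the true database to $C_t$ |
| $\Lambda$ | $\min\{k,\ln 2N\}$ |

### 3.1 Classes of Constraints

We consider three classes.

1. *Arbitrary constraints.* Here $P$ is any nonempty set of databases. A query is any integer-valued function on databases with sensitivity at most one. Valid ranges may have gaps.
2. *Convex constraints.* Here $P$ is closed and convex, so fractional records are allowed. Queries are linear: $f(y)=\langle q,y\rangle$ with $q\in[-1,1]^N$. Valid ranges are intervals. Non-negativity together with published totals is an example.
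3. *Affine constraints.* Here $P$ is an affine subspace and queries are linear. When $P=\mathbb R^N$, adherence means that the responses obey all linear relations among the queries.

A *counting query* is a linear query with $q\in\{0,1\}^N$. We identify it with a set $S$ and write $x(S)$ for its value.

In every class, either of our two requirements alone permits error $O(k/\epsilon)$. Draw $z\in\mathbb R^k$ with density proportional to $e^{-\epsilon\|z\|_\infty}$, so that $\mathbb E\|z\|_\infty=k/\epsilon$ [15, 20], and respond with $f_t(x)+z_t$. The transcript has density proportional to $\exp(-\epsilon\max_t|a_t-f_t(x)|)$, so this is $\epsilon$-private even for adaptive queries. For a batch, we can then move the response vector to a nearly closest valid one.

### 3.2 A Truncated and Normalized Mechanism

For $a\in I_t$, define
$$D_t(a)=\min\{\|y-x\|_1: y\in C_{t-1},\ f_t(y)=a\}.$$
The mechanism $M_\beta$ draws $a_t$ from $I_t$ with density proportional to $e^{-\beta D_t(a)}$. The density is taken with respect to counting measure for arbitrary constraints and Lebesgue measure for convex constraints. If $I_t$ is a single point, that point is returned.

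Write $D_t=D_t(a_t)$ and $D_0=\operatorname{dist}(x,P)$. Since queries have sensitivity at most one,
$$D_t(a)\ge|a-f_t(x)|,\qquad \min_{a\in I_t}D_t(a)=D_{t-1}.\tag{2}$$
In particular, the density can be normalized. For a first counting query under non-negativity alone, $D_1(a)=|a-f_1(x)|$, and we recover the truncated and normalized Laplace mechanism of [2].

**Lemma 1.** *The mechanism $M_\beta$ is range-adherent and each of its steps is $2\beta$-private. Every response is within $D_k$ of the true response. Moreover, with $Z_t(\lambda)=\int_{I_t}e^{-\lambda(D_t(a)-D_{t-1})}\,da$,*
$$\mathbb E[D_t-D_{t-1}\mid a_1,\dots,a_{t-1}]\le\frac2\beta\ln\frac{Z_t(\beta/2)}{Z_t(\beta)}.\tag{3}$$
*When $I_t$ is a single point, $D_t=D_{t-1}$.*

*Proof.* Given the earlier responses, $I_t$ does not depend on $x$. Passing to an adjacent database changes $D_t(a)$ by at most one. The unnormalized density and its integral therefore each change by a factor of at most $e^\beta$.

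By (2), $|a_t-f_t(x)|\le D_t\le D_k$, and a single-point range leaves the distance unchanged. Finally, the conditional expectation of $e^{\beta(D_t-D_{t-1})/2}$ is $Z_t(\beta/2)/Z_t(\beta)$, and Jensen's inequality gives (3). ∎

### 3.3 Random Search Paths

Our main lower bounds share one pattern of queries. Take $b$ binary trees of depth $L$, with leaf set $J=[b]\times\{0,1\}^L$. In each tree $u$, choose an independent uniform *path* $\omega_u\in\{0,1\}^L$. Let $S_{u,t}$ be the set of leaves of tree $u$ whose string begins with $\omega_{u,1},\dots,\omega_{u,t-1},1$. Call $S_{u,t}$ a *side set* if $\omega_{u,t}=0$. Three facts are immediate.

- **(S1)** $S_{u,t}$ is determined by the first $t-1$ bits of $\omega_u$.
- **(S2)** The leaf $(u,\omega_u)$ lies in $S_{u,t}$ exactly when $\omega_{u,t}=1$.
- **(S3)** The side sets are pairwise disjoint.

Privacy will force large errors on the sets $S_{u,t}$. By (S1), the mechanism cannot tell which of them will be side sets, so half of that error falls on side sets in expectation. By (S3), those errors add up, and one last query exposes the total.

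### 3.4 Motivating Example

It is natural to try applying a single-query mechanism to each range $I_t$ in turn. This fails after three queries.

Let $P=\mathbb R_{\ge0}^2$, and pose $q_1=(1,1)$, $q_2=(1,1-\eta)$ and $q_3=(0,1)$. Adherence forces $a_3=(a_1-a_2)/\eta$. On the databases $(n,0)$ and $(0,n)$, the first true responses agree and the second differ by $\eta n$.

Suppose that we use Laplace noise of a fixed scale, with either snapping or normalization. As $\eta\to0$, the total variation distance between the two laws of $(a_1,a_2)$ tends to zero. The same then holds for $a_3$, whose true values are $0$ and $n$. One of the two databases therefore suffers error at least $(1-o(1))n/2$. By contrast, $M_\beta$ has error $O(1/\epsilon)$ here.

## 4 Constraint Configurations

We now treat the three classes in turn. The longer calculations are in the appendix.

### 4.1 Arbitrary Constraints

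**Lemma 2.** *For arbitrary constraints and $\beta=\epsilon/(2k)$, the mechanism $M_\beta$ is $\epsilon$-private and has error at most $8(k^2/\epsilon)\ln(16k^2/\epsilon)$.*

*Proof.* Privacy follows by composing the $k$ steps. By (2), $Z_t(\beta)\ge1$ and
$$Z_t(\beta/2)\le\sum_{a\in\mathbb Z}e^{-\beta(|a-f_t(x)|-D_{t-1})_+/2}\le 2D_{t-1}+1+4/\beta .$$
For $x\in P$ we have $D_0=0$, and (3) shows inductively that $\mathbb E D_t$ is finite.

Put $B=2k/\beta=4k^2/\epsilon$ and $v=\mathbb E D_k/B$, and note that $1+4/\beta\le3B$. Summing (3), and using $D_{t-1}\le D_k$ and Jensen's inequality, we obtain
$$v\le\ln B+\ln(2v+3)\le\ln(4B)+v/2 .$$
Hence $\mathbb E D_k\le2B\ln(4B)$. ∎

For the lower bound, let $k\ge65$ and set
$$L=k-1,\qquad \sigma=\lfloor L/(64\epsilon)\rfloor .$$
We assign one bit to each of the exponentially many leaves, and encode all of these bits in a database with few records.

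**Lemma 3.** *For $1\le b\le\sigma$, there are a finite set of record types and a map $\iota$ from $\{0,1\}^J$ to databases, called codewords, with the following properties.*

1. *All codewords have entries in $\{0,1\}$ and the same size, which is at most $bk^2/(100\epsilon)$. Each contains a label record that appears in no other codeword.*
2. *Distinct codewords are at distance more than $2\sigma$. If $\xi,\xi'$ differ in one coordinate, then $\|\iota(\xi)-\iota(\xi')\|_1\le4\sigma$.*
3. *If $\xi,\xi'$ differ in at least $bL/32$ coordinates, then $\|\iota(\xi)-\iota(\xi')\|_1\ge c\,bk^2/\epsilon$.*

The proof, given in the appendix, stores each bit in $\sigma$ records chosen according to a random bipartite expander.

Let $p_{u,t}(\xi)\in\{0,1\}$ be the parity of $\xi$ on $S_{u,t}$. The next lemma is the core of the lower bound.

**Lemma 4.** *Let $\xi$ be uniform and independent of the paths, and run an $\epsilon$-private mechanism on $\iota(\xi)$. Suppose that for $t\le L$, query $t$ is determined by $S_{1,t},\dots,S_{b,t}$, and that each $\hat p_{u,t}\in[0,1]$ is a fixed function of $a_t$. Let $\tilde\xi$ be a random element of $\{0,1\}^J$ such that, for all $u$ and $t$,*
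$$\Pr\big(p_{u,t}(\tilde\xi)=1\mid \xi,\ \text{paths},\ \text{responses}\big)=\hat p_{u,t}.$$
*Then $\mathbb E\|\iota(\tilde\xi)-\iota(\xi)\|_1\ge c\,bk^2/\epsilon$.*

*Proof.* Fix a tree $u$ and put $W=\sum_{t\le L}|\hat p_{u,t}-p_{u,t}(\xi)|$. Let $\xi'$ be $\xi$ with the bit at leaf $(u,\omega_u)$ flipped. Then $\xi'$ is also uniform and independent of the paths. By (S2),
$$p_{u,t}(\xi)=p_{u,t}(\xi')\oplus\omega_{u,t}.$$

Suppose first that the mechanism is run on $\iota(\xi')$, with $W$ still measured against $\xi$. Condition on $\xi'$, the mechanism's coins and the first $t-1$ bits of all paths. By (S1), this fixes $\hat p_{u,t}$ and $p_{u,t}(\xi')$, while $\omega_{u,t}$ remains uniform. The $t$-th term of $W$ therefore lies in $[0,1]$ and has conditional mean $1/2$. The Azuma–Hoeffding inequality gives $\Pr(W\le L/4)\le e^{-L/8}$.

For each fixed $\xi$ and fixed paths, the two codewords are at distance at most $4\sigma\le L/(16\epsilon)$. By (1), the actual run on $\iota(\xi)$ satisfies
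$$\Pr(W\le L/4)\le e^{L/16-L/8}<1/2 .$$
So $\mathbb E W\ge L/8$ in the actual run. In that run, the $t$-th term of $W$ is independent of $\omega_{u,t}$. The side sets of tree $u$ thus contribute at least $L/16$ in expectation.

Let $Y$ count the side sets, in all trees, on which $\tilde\xi$ and $\xi$ have different parities. The conditional probability of a difference on $S_{u,t}$ is $|\hat p_{u,t}-p_{u,t}(\xi)|$, so $\mathbb E Y\ge bL/16$. Since $Y\le bL$, we have $Y\ge bL/32$ with probability at least $1/32$. By (S3), $\tilde\xi$ and $\xi$ differ in at least $Y$ coordinates. Property 3 of Lemma 3 completes the proof. ∎

**Theorem 1.** *Let $k\ge65$.*

1. *In the worst case over $N$ and arbitrary constraints $P$, the optimal error of an $\epsilon$-private range-adherent mechanism is*
$$\Theta\Big(\frac{k^2}{\epsilon}\ln\frac k\epsilon\Big).$$
*The lower bound holds on databases of size at most $(k^2/\epsilon)\ln(k/\epsilon)$.*

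2. *If $P$ is the set of all databases and $N$ is large enough, every such mechanism has error at least $ck^2/\epsilon$ on databases of size at most $k^2/\epsilon$.*

*Both lower bounds hold for query sequences that do not depend on the responses.*

*Proof.* The upper bound is Lemma 2.

For the lower bound in part 1, take $b=\lfloor\log_2(2\sigma)\rfloor$. Then $1\le b\le\sigma$ and $c\ln(k/\epsilon)\le b\le\log_2(k/\epsilon)$. Let $P$ be the set of codewords, and let $x=\iota(\xi)$ for uniform $\xi$. For $t\le L$, define a query on codewords by
$$f_t(\iota(\chi))=\sum_{u=1}^b2^{u-1}p_{u,t}(\chi),\qquad\chi\in\{0,1\}^J.$$
Its values lie in $[0,2\sigma]$, so it is 1-Lipschitz on $P$. The formula $y\mapsto\min_{z\in P}\big(f_t(z)+\|y-z\|_1\big)$ extends it to an integer-valued query of sensitivity at most one on all databases. The last query is $f_k(y)=\|y-x\|_1$, whose true response is zero.

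By adherence, some codeword $\iota(\tilde\xi)$ agrees with all $k$ responses. Apply Lemma 4 with $\hat p_{u,t}$ equal to the $u$-th binary digit of $a_t$. This gives
$$\mathbb E a_k=\mathbb E\|\iota(\tilde\xi)-x\|_1\ge c\,bk^2/\epsilon .$$
Some fixed choice of $\xi$ and the paths attains at least this average.

For part 2, take $b=1$. For each database $y$, fix $\operatorname{dec}(y)$ so that $\iota(\operatorname{dec}(y))$ is a nearest codeword. The queries $f_t(y)=p_{1,t}(\operatorname{dec}(y))$ take only the values $0$ and $1$, so they have sensitivity at most one. Keep the same last query, choose $y\in C_k$, and put $\tilde\xi=\operatorname{dec}(y)$. Then
$$\|\iota(\tilde\xi)-x\|_1\le2\|y-x\|_1=2a_k,$$
and Lemma 4 applies with $\hat p_{1,t}=a_t$. ∎

### 4.2 Convex Constraints

Convexity removes the logarithm from the upper bound.

**Lemma 5.** *For convex constraints, $M_\beta$ can be made $\epsilon$-private with error at most $3k^2/\epsilon$. For $\delta>0$, it can be made $(\epsilon,\delta)$-private with error at most $8k\sqrt{k\ln(1/\delta)}/\epsilon$.*

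*Proof.* The function $\Delta(a)=D_t(a)-D_{t-1}$ is convex on the interval $I_t$ and vanishes at some $a_0$. Thus $\Delta((a_0+a)/2)\le\Delta(a)/2$, and
$$Z_t(\beta)\ge\frac12\int_{I_t}e^{-\beta\Delta((a_0+a)/2)}\,da\ge\frac12Z_t(\beta/2).$$
By Lemma 1, the error is at most $(2k\ln2)/\beta$. Taking $\beta=\epsilon/(2k)$ proves the first claim.

For the second, we use advanced composition [21]: the adaptive composition of $k$ steps that are each $\epsilon_0$-private is $(\epsilon',\delta)$-private for
$$\epsilon'=\epsilon_0\sqrt{2k\ln(1/\delta)}+k\epsilon_0(e^{\epsilon_0}-1).$$
With $2\beta=\epsilon_0=\epsilon/\sqrt{8k\ln(1/\delta)}$, each term is at most $\epsilon/2$. ∎

**Theorem 2.** *Let $k\ge65$. In the worst case over $N$ and convex constraints $P$, the optimal error of an $\epsilon$-private range-adherent mechanism is $\Theta(k^2/\epsilon)$. The lower bound holds for counting queries fixed in advance, databases of size at most $k^2/\epsilon$, and a set $P$ defined by non-negativity and linear equalities.*

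*Proof.* The upper bound is Lemma 5. For the lower bound, take $b=1$ in Lemma 3 and let $P$ be the convex hull of the codewords. If $y_\chi$ denotes the coordinate of the label record of $\iota(\chi)$, then
$$P=\Big\{y\ge0:\ \sum_\chi y_\chi=1,\ \ y=\sum_\chi y_\chi\,\iota(\chi)\Big\}.$$

Let $x=\iota(\xi)$ for uniform $\xi$. For $t\le L$, query $t$ counts the label records of those $\chi$ with $p_{1,t}(\chi)=1$. Its valid responses lie in $[0,1]$. The last query counts all record types absent from $x$, so its true response is zero.

Choose $y\in C_k$ and draw $\tilde\xi$ with probabilities $(y_\chi)$. Then $p_{1,t}(\tilde\xi)=1$ with conditional probability $a_t$. Codewords are $0/1$ vectors of equal size, so $a_k$ is half the conditional expectation of $\|\iota(\tilde\xi)-x\|_1$. Lemma 4 gives $\mathbb E a_k\ge ck^2/\epsilon$. ∎

On large databases, no special constraint set is needed. The next two lemmas use only one consequence of adherence. Suppose that disjoint sets $S_1,S_2,\dots$ have been answered, with residuals $R_i=x(S_i)-a_i$. The response to any union of them must be the sum of their responses. The analyst can ask for the union of the sets with positive residuals, or the union of those with negative residuals. One of these choices has error at least
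$$\frac12\sum_i|R_i|.\tag{4}$$

**Lemma 6.** *Suppose that $P$ contains every database and $N\ge k-1$. Every $(\epsilon,\delta)$-private range-adherent mechanism has error at least $(k-1)/(160\epsilon)$ for counting queries on databases of size at most $k/\epsilon$.*

This already limits a range-adherent mechanism with small constant relative error to $O(\epsilon n)$ counting queries. Without adherence, exponentially many can be answered on the same databases [11].

**Lemma 7.** *Suppose that $P$ contains every database and $N\ge k^2$. For counting queries, every $(\epsilon,\delta)$-private range-adherent mechanism has error at least*
$$c\,\frac k\epsilon\sqrt{\Lambda\min\{\Lambda,\ln(1/\delta)\}}.$$

Both proofs are in the appendix. Lemma 6 applies (4) to singletons. Lemma 7 applies it to the side sets, after showing that small residuals would reveal the location of a group of records added at the end of a path.

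**Theorem 3.** *In the worst case over $N$ and convex constraints $P$, the optimal error of an $(\epsilon,\delta)$-private range-adherent mechanism is*
$$\Theta\Big(\frac k\epsilon\sqrt{k\min\{k,\ln(1/\delta)\}}\Big).$$
*This is also the optimal error for counting queries when $N\ge e^k$ and $P=\mathbb R^N_{\ge0}$.*

*Proof.* The upper bound is the smaller of the two bounds in Lemma 5. If $N\ge e^k$, then $N\ge k^2$ and $\Lambda=k$, so Lemma 7 matches it. ∎

### 4.3 Affine Constraints

For affine constraints, Lemma 7 is tight for every $N\ge k^2$. The mechanism measures a basis for the span of the queries and derives all responses by linearity. The basis must be chosen online so that noise is not amplified and no record type is measured too heavily.

For positive weights $w$, write $\langle q,q'\rangle_w=\sum_iw_iq_iq'_i$. Let $V_0$ be the space of vectors $q$ for which $\langle q,\cdot\rangle$ is constant on $P$, and let $V_t=V_{t-1}+\operatorname{span}(q_t)$. Start from $w_{0,i}=k/N$. If $V_t=V_{t-1}$, put $g_t=0$ and $w_t=w_{t-1}$. Otherwise, choose $g_t$ and $w_t$ by the following lemma.

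**Lemma 8.** *If $V_t\ne V_{t-1}$, there is a vector $g_t\in V_t\setminus V_{t-1}$ with $\|g_t\|_\infty<1$ that has unit norm and is orthogonal to $V_{t-1}$ with respect to the weights*
$$w_{t,i}=\frac{w_{t-1,i}}{1-g_{t,i}^2}.$$
*For every query sequence, $\sum_iw_{k,i}\le2k$, and $\sum_tg_{t,i}^2\le\Lambda$ for each $i$.*

*Proof.* Let $\kappa$ be the linear functional on $V_t$ that vanishes on $V_{t-1}$ and has $\kappa(q_t)=1$. Consider
$$\ln\kappa(g)+\frac12\sum_iw_{t-1,i}\ln(1-g_i^2)$$
on the nonempty bounded open set $\{g\in V_t:\kappa(g)>0,\ \|g\|_\infty<1\}$. This function is strictly concave and tends to $-\infty$ at the boundary, so it has a unique maximizer $g_t$. Setting its derivative to zero gives
$$\kappa(q)/\kappa(g_t)=\langle g_t,q\rangle_{w_t}\qquad\text{for all }q\in V_t .$$
Taking $q=g_t$ gives the unit norm, and taking $q\in V_{t-1}$ gives orthogonality.

Since $w_{t,i}-w_{t-1,i}=w_{t,i}g_{t,i}^2$, each such step raises the total weight by exactly one. The total is therefore at most $2k$. Also,
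$$\frac kN\exp\Big(\sum_tg_{t,i}^2\Big)\le w_{k,i}\le2k .$$
Hence $\sum_tg_{t,i}^2\le\ln2N$. The sum is also at most $k$. ∎

The mechanism has parameters $s>0$ and $H\ge0$. Put $\theta=\ln2N$. Before the first query, it draws $\zeta\in\mathbb Z^N$ with probability proportional to $e^{-\theta\|\zeta\|_1}$. It maintains a linear functional $A$ on $V_t$, which on $V_0$ takes the public constant values. At step $t$ it computes
$$z_t=\langle g_t,x+H\zeta\rangle+sG_t,$$
where the $G_t$ are independent standard Gaussians. If $g_t\ne0$, it extends $A$ by setting $A(g_t)=z_t$. It then responds with $a_t=A(q_t)$.

**Lemma 9.** *This mechanism is range-adherent and has error at most $\sqrt2\,k\,(s+4H/3)$.*

*Proof.* Extend $A$ linearly to $\mathbb R^N$ and write it as $\langle\cdot,y\rangle$. Its values on $V_0$ imply that $y\in P$, and $y$ agrees with all responses. This proves adherence.

For $x\in P$, the functional $R(q)=A(q)-\langle q,x\rangle$ vanishes on $V_0$. We claim that
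$$R(q)^2\le\|q\|_{w_t}^2\sum_{t'\le t}R(g_{t'})^2\qquad\text{for all }q\in V_t .$$
A step with $g_t=0$ changes nothing. Otherwise, write $q=q'+\lambda g_t$ with $q'\in V_{t-1}$. The weights only increase, so
$$\|q\|_{w_t}^2=\|q'\|_{w_t}^2+\lambda^2\ge\|q'\|_{w_{t-1}}^2+\lambda^2 .$$
The claim follows by induction and the Cauchy–Schwarz inequality.

Every query has $\|q_t\|_{w_t}^2\le2k$, and $|R(g_t)|\le s|G_t|+H\|\zeta\|_1$. The largest error is thus at most $\sqrt{2k}\,\big(s\|G\|_2+H\sqrt k\,\|\zeta\|_1\big)$. Finally, $\mathbb E\|G\|_2\le\sqrt k$ and $\mathbb E\|\zeta\|_1=2Ne^{-\theta}/(1-e^{-2\theta})\le4/3$. ∎

**Lemma 10.** *With $s=\sqrt2\,\theta/\epsilon$ and $H=2\theta/\epsilon$, the mechanism is $\epsilon$-private. For $\delta>0$, with $s=\sqrt{8\Lambda\ln(1/\delta)}/\epsilon$ and $H=0$, it is $(\epsilon,\delta)$-private.*

Both claims rest on the bound for $\sum_tg_{t,i}^2$ in Lemma 8. They are proved in the appendix.

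**Theorem 4.** *Let $N\ge k^2$. In the worst case over affine constraints $P\subseteq\mathbb R^N$, the optimal error of an $(\epsilon,\delta)$-private range-adherent mechanism is*
$$\Theta\Big(\frac k\epsilon\sqrt{\Lambda\min\{\Lambda,\ln(1/\delta)\}}\Big).$$
*In particular, it is $\Theta(k\min\{k,\ln N\}/\epsilon)$ for $\delta=0$.*

*Proof.* Lemma 7 with $P=\mathbb R^N$ gives the lower bound. Lemmas 9 and 10 give error at most $6k\theta/\epsilon$ under $\epsilon$-privacy, and Lemma 5 gives $3k^2/\epsilon$. The smaller of these is at most $6k\Lambda/\epsilon$. For $\delta>0$, Lemmas 9 and 10 also give $4k\sqrt{\Lambda\ln(1/\delta)}/\epsilon$. ∎

### 4.4 Summary of Results

The lower bounds in Theorems 1 and 2 hold on small databases, so they determine how many queries can be answered.

**Corollary 1.** *Fix a sufficiently small constant $\alpha>0$, and let $\epsilon n/\ln n$ be sufficiently large. Consider the largest $k$ for which, for every $N$ and $P$, some $\epsilon$-private range-adherent mechanism has error at most $\alpha n$ on databases of size at most $n$. This number is $\Theta(\sqrt{\epsilon n/\ln n})$ for arbitrary constraints and $\Theta(\sqrt{\epsilon n})$ for convex constraints.*

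*Proof.* Let $F(k)$ be $(k^2/\epsilon)\ln(k/\epsilon)$ or $k^2/\epsilon$, respectively. Let $k_1$ be the largest integer with $F(k_1)\le n$. Then $F(k_1)=\Theta(n)$, and $k_1$ has the stated order. By Theorems 1 and 2, $k_1$ queries force error at least $cn>\alpha n$. By Lemmas 2 and 5, a small constant multiple of $k_1$ queries can be answered with error at most $\alpha n$. ∎

**Table 2: Worst-case error for $k$ queries under $\epsilon$-privacy**

| Setting | Error | Source |
|---|---|---|
| Batch with adherence, or interactive without it | $O(k/\epsilon)$ | Known; Section 3.1 |
| Interactive, arbitrary constraints | $\Theta((k^2/\epsilon)\ln(k/\epsilon))$ | Theorem 1 |
| Interactive, convex constraints | $\Theta(k^2/\epsilon)$ | Theorems 2 and 3 |
| Interactive, affine constraints, $N\ge k^2$ | $\Theta(k\min\{k,\ln N\}/\epsilon)$ | Theorem 4 |

## 5 Conclusions

Range adherence costs a constant factor for one query, but it makes the error quadratic in the length of a sequence. The cause is that responses cannot be revised: errors committed on disjoint sets must all be carried by every database that remains valid. Truncation and normalization, applied to the distance from the set of remaining databases, is optimal up to constants in the worst case for both arbitrary and convex constraints.

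These are worst-case results, and we have not optimized the constants or addressed running time. The small hard databases of Theorems 1 and 2 use doubly exponentially many record types, while the hard databases of Theorem 3 are exponentially large. One natural case remains open. For counting queries under non-negativity alone, with $N$ or the database size polynomial in $k$, our bounds leave the dependence on $k$ between roughly linear and quadratic.

## Appendix

### Proof of Lemma 3

Put $r=\lceil bL/32\rceil$ and $\gamma=2^{-131}$. Since $L\ge64$ and $\epsilon\le1$, we have $\sigma\ge L/(128\epsilon)\ge L/128$. Hence $|J|=b2^L\le2^{129\sigma}$.

Consider a grid of positions with $\sigma$ rows and $r$ columns. For each leaf $\ell$, form a set $\Gamma(\ell)$ by choosing one uniform position in each row, with all choices independent. We claim that, with positive probability, the sets of any $r$ distinct leaves together cover more than $\gamma r\sigma$ positions.

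Fix a set $K$ of at most $\gamma r\sigma$ positions. The probability that $\Gamma(\ell)\subseteq K$ is the product of the densities of $K$ in the rows. By the arithmetic-geometric mean inequality, this is at most $\gamma^\sigma$. A union bound over $K$ and the $r$ leaves bounds the probability of failure by
$$2^{r\sigma}\,|J|^r\,\gamma^{r\sigma}\le2^{-r\sigma}<1 .$$
Fix $\Gamma$ with the claimed property.

The database $\iota(\xi)$ has one record for each position $v$, namely $\big(v,(\xi_\ell)_{\ell:\,v\in\Gamma(\ell)}\big)$. It also has the label record $(*,\xi)$. Its size is $r\sigma+1\le2r\sigma$. This is at most $bk^2/(100\epsilon)$, because $r\le3bL/64$ and $\sigma\le L/(64\epsilon)$. This proves property 1.

For $\xi\ne\xi'$,
$$\|\iota(\xi)-\iota(\xi')\|_1=2+2\,\Big|\bigcup_{\ell:\,\xi_\ell\ne\xi'_\ell}\Gamma(\ell)\Big| .$$
Property 2 follows from $|\Gamma(\ell)|=\sigma\ge1$. If at least $bL/32$ coordinates differ, then at least $r$ do. The distance is then at least $2\gamma r\sigma\ge\gamma bL^2/(2048\epsilon)$, which proves property 3. ∎

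### Proof of Lemma 6

Let $j=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Choose $x_1,\dots,x_{k-1}$ independently and uniformly from $\{0,j\}$, and set the other coordinates to zero. The first $k-1$ queries ask for these coordinates.

Fix $t$ and all coordinates other than $x_t$. Let $\Pr_0$ and $\Pr_j$ refer to the two values of $x_t$, and let $E$ be the event $a_t<j/2$. By (1) and $j\delta\le1/4$,
$$\Pr\nolimits_0(E^c)+\Pr\nolimits_j(E)\ge\Pr\nolimits_0(E^c)+\frac{\Pr_0(E)}e-\frac14\ge\frac1e-\frac14>\frac1{10}.$$
Hence $\mathbb E|x_t-a_t|\ge j/40\ge1/(80\epsilon)$. Choosing the last query as in (4) gives expected error at least $(k-1)/(160\epsilon)$. ∎

### Proof of Lemma 7

Let $L=\min\{k-1,\lfloor\log_2(N/k)\rfloor\}$. Since $N\ge k^2$, we have $L\ge\Lambda/5$. If $L<900$, the claim follows from Lemma 6, so assume that $L\ge900$. Set
$$b=\Big\lfloor\frac{k-1}L\Big\rfloor,\qquad m=\min\Big\{\frac L{900},\ln\frac1\delta\Big\},\qquad j=\Big\lceil\frac m{4\epsilon}\Big\rceil,\qquad\tau=\frac j{15}\sqrt{\frac Lm}.$$
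Then $m\ge1$, $\tau\ge2j$ and $\tau\ge\sqrt{Lm}/(60\epsilon)$.

Since $|J|=b2^L\le N$, we may regard the leaves as record types. Let $x$ be uniform on $\{0,\dots,j|J|-1\}^J$, independent of the paths, and zero elsewhere. Pose the counting queries $S_{u,t}$ tree by tree, in increasing order of $t$. Let $a_{u,t}$ be the responses and $R_{u,t}=x(S_{u,t})-a_{u,t}$. By (S1), $R_{u,t}$ is independent of $\omega_{u,t}$.

We will show that every tree $u$ satisfies
$$\sum_{t=1}^L\mathbb E|R_{u,t}|>\frac{L\tau}4.\tag{5}$$
The side sets carry half of this sum. By (S3) and (4), the last query then has expected error at least $bL\tau/16\ge(k-1)\tau/32$, which proves the lemma.

Suppose that (5) fails for a tree $u$, and drop $u$ from the subscripts. Let $x'$ be $x$ with $j$ records added at the leaf $(u,\omega)$. Let $\psi(v)$ be $v/\tau$ clipped to $[-1,1]$, and define
$$T=\sum_{t=1}^L(2\omega_t-1)\,\psi\big(x'(S_t)-a_t\big).$$
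We bound $\mathbb E T$ from both sides when the mechanism is run on $x$.

*Lower bound.* By (S2), $x'(S_t)-a_t=R_t+j\omega_t$. Since $\psi$ is nondecreasing and $j\le\tau/2$, the $t$-th term has expectation
$$\tfrac12\,\mathbb E\big[\psi(R_t+j)-\psi(R_t)\big]\ge\frac j{2\tau}\Pr(|R_t|\le\tau/2).$$
Because (5) fails, Markov's inequality shows that these probabilities sum to at least $L/2$. Therefore
$$\mathbb E T\ge\frac{jL}{4\tau}=3.75\sqrt{Lm}.\tag{6}$$

*Upper bound.* Consider first a reference experiment. In it, $x'$ is uniform on $\{0,\dots,j|J|+j-1\}^J$ and independent of the paths, and the mechanism is run on $x'$. By (S1), $T$ is then a sum of martingale differences bounded by one. The Azuma–Hoeffding inequality gives $\Pr(T>v)\le e^{-v^2/(2L)}$ for $v\ge0$.

The actual joint probability mass function of $x'$ and the paths is at most $(1+1/|J|)^{|J|}\le e$ times the reference one. So if the mechanism is run on the actual $x'$, then $\Pr(T>v)\le e^{1-v^2/(2L)}$. Now apply (1) for each fixed $x$ and fixed paths. When the mechanism is run on $x$,
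$$\Pr(T>v)\le\min\big\{1,\ e^{\epsilon j+1-v^2/(2L)}\big\}+je^{\epsilon j}\delta .$$
Since $T\le L$, integrating over $0\le v\le L$ gives
$$\mathbb E T\le\sqrt{2L(\epsilon j+1)}+\sqrt{\pi L/2}+Lje^{\epsilon j}\delta .$$

We have $\epsilon j\le m/4+1$ and $m\ge1$, so the first two terms total less than $3.4\sqrt{Lm}$. For the third, note that $j\le5m/(4\epsilon)$ and $e^{\epsilon j}\delta\le e\,\delta^{3/4}\le e\epsilon/k$. The third term is thus at most $3.4m<0.12\sqrt{Lm}$. Altogether $\mathbb E T<3.6\sqrt{Lm}$, which contradicts (6). ∎

### Proof of Lemma 10

Fix an analyst. The transcript is a function of $z=(z_1,\dots,z_k)$, and each $g_t$ is determined by $z_1,\dots,z_{t-1}$. It suffices to prove that $z$ is private.

*Pure privacy.* We follow the smoothing principle of Zou [19]. Fix $z$, which fixes every $g_t$, and define
$$\varphi(y)=\prod_{t=1}^k\frac1{s\sqrt{2\pi}}\exp\Big(-\frac{(z_t-\langle g_t,y\rangle)^2}{2s^2}\Big),\qquad \Phi(y)=\sum_\zeta\Pr(\zeta)\,\varphi(y+H\zeta).$$
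The density of $z$ on input $x$ is $\Phi(x)$.

Put $\rho=\theta/s^2=\epsilon^2/(2\theta)$, and let $\mathbf e_i$ be the $i$-th coordinate vector. By Lemma 8, $\partial_i^2\ln\varphi\ge-\rho$. Hence, for either sign,
$$\ln\frac{\varphi(y\pm H\mathbf e_i)}{\varphi(y)}\ge\pm H\,\partial_i\ln\varphi(y)-\frac{\rho H^2}2.\tag{7}$$

Let $\mathbb E_*$ denote expectation over $\zeta$ with probabilities $\Pr(\zeta)\varphi(y+H\zeta)/\Phi(y)$. The function $\varphi$ and its gradient are bounded, so we may differentiate $\Phi$ term by term. This gives
$$\partial_i\ln\Phi(y)=\mathbb E_*\,\partial_i\ln\varphi(y+H\zeta).$$
Shifting $\zeta$ by $\pm\mathbf e_i$ changes $\Pr(\zeta)$ by a factor of at most $e^\theta$, so
$$\mathbb E_*\,\frac{\varphi(y+H\zeta\pm H\mathbf e_i)}{\varphi(y+H\zeta)}\le e^\theta .$$
Jensen's inequality and (7) now yield
$$|\partial_i\ln\Phi(y)|\le\frac\theta H+\frac{\rho H}2=\epsilon$$
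for every $y\in\mathbb R^N$. Integrating between adjacent databases proves $\epsilon$-privacy.

*Approximate privacy.* Now let $H=0$ and $\rho=\Lambda/s^2=\epsilon^2/(8\ln(1/\delta))$. On input $x$, the log-likelihood ratio of $x$ against $x\pm\mathbf e_i$ is
$$\sum_t\frac{g_{t,i}^2}{2s^2}+U,\qquad U=\mp\sum_t\frac{g_{t,i}G_t}s .$$
By Lemma 8, the first sum is at most $\rho/2\le\epsilon/2$.

Each $g_t$ is determined before $G_t$ is drawn. Thus $\exp\big(\lambda U-\lambda^2\sum_tg_{t,i}^2/(2s^2)\big)$ has mean one, and so $\mathbb E e^{\lambda U}\le e^{\lambda^2\rho/2}$ for every $\lambda$. It follows that
$$\Pr(U>\epsilon/2)\le e^{-\epsilon^2/(8\rho)}=\delta .$$
The log-likelihood ratio therefore exceeds $\epsilon$ with probability at most $\delta$, which proves $(\epsilon,\delta)$-privacy. ∎
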